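# An Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Redundant Independent Inputs of Unknown Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose unbiased derivative estimators for discontinuous sample performances, including the generalized likelihood ratio method, use the input densities. We show that observations can replace the densities when the inputs are independent and redundant. A model has redundancy $\kappa$ if a change in the parameter can be offset by a smooth, bounded motion of the inputs while any $\kappa-1$ of them stay fixed. Let the performance be any bounded measurable function of the model output, and let the densities have smoothness $s$ in $L^1$. The derivative exists if $\kappa s>1$. If $(\kappa-1)s>1$, it has an exactly unbiased, finite-variance estimator that uses no density and at most one observation of each input on average. Neither threshold depends on the input or output dimension. The expected total work is finite under a moment bound and one further inequality, which is automatic for scalar inputs with $s\ge 2/3$. For affine models and a worst-case performance, both thresholds are best possible, apart from the cases of equality.

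**Keywords:** simulation • stochastic derivative estimation • discontinuous sample performance • generalized likelihood ratio • input uncertainty • weak derivative

## 1. Introduction

Sensitivity analysis and gradient-based optimization of a simulation model both require the derivative of an expected performance. Suppose the parameter is structural, so that it enters the sample performance and not the input distribution. If the sample performance is Lipschitz, infinitesimal perturbation analysis (IPA) is typically unbiased (Glasserman 1991). IPA then needs only observations of the inputs. It can be driven by data, or by a generator whose density is unavailable.

This property is lost when the sample performance is discontinuous. Smoothed perturbation analysis (Fu and Hu 1997), the push-out likelihood ratio method (Rubinstein and Shapiro 1993), and weak derivatives (Pflug 1996) all use the input densities. The generalized likelihood ratio (GLR) method of Peng et al. (2018) handles a general measurable function of a smooth output map, but it needs the density and its gradient. Finite differences and kernel methods need no density. They are biased, however, and generally converge more slowly than $N^{-1/2}$ in the number $N$ of replications (L'Ecuyer and Perron 1994, Liu and Hong 2011).

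We ask when an unbiased estimator can be built from observations alone. The starting point is a freedom in GLR: its weight is formed from an invertible submatrix of the Jacobian, and any such submatrix may be used. We expand each input distribution over scales and choose a different submatrix for each term, so that the roughest factors are never differentiated. The one derivative that GLR places on a density is thereby shared among several inputs. With enough inputs, every term can be estimated from empirical distributions.

We next review the closest work. Ren and Fu (2025) remove the boundary conditions of GLR, and Lakshtanov (2026) obtains unbiased Greeks by locating the discontinuity surfaces. Both work with a known input law. For an unknown law, Rosenblatt (1956) showed that density estimators from a fixed sample are necessarily biased, and Chen and Gao (2026) show that surface integrals of an unrestricted joint density cannot be estimated at rate $N^{-1/2}$.

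Independence is known to help. Recombining observations estimates the density of a function of several independent variables at rate $N^{-1/2}$ (Frees 1994, Schick and Wefelmeyer 2004, Giné and Mason 2007), and smoothness thresholds for quadratic functionals go back to Bickel and Ritov (1988). Those estimators are biased and have different targets. We borrow their recombination device. We also use the randomized truncation of McLeish (2011) and Rhee and Glynn (2015), in a multi-index form as in Crisan et al. (2018).

For independent inputs with smoothness $s$, redundancy $\kappa$, and a bounded measurable performance, the contributions are as follows:

- We extend GLR to densities that need not be differentiable, provided $\kappa s>1$.
- For $(\kappa-1)s>1$, we construct an unbiased, finite-variance estimator that sees the input laws only through observations. For $d$-dimensional inputs with $d+1$ moments, its expected work is finite if also $\kappa s>1+1/\kappa+d/2$.
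- We give convergence rates for a fixed data set. With bounded inputs, smoothness in $L^2$, a rank condition, and $(\kappa-1)s>1$, the whole weak derivative can be estimated at rate $N^{-1/2}$ in total variation.
- We prove matching lower bounds for affine models and for a class of nonlinear ones. For these models and a worst-case performance, not knowing the densities costs exactly one input, apart from the cases of equality.

Section 2 develops the theory, Section 3 gives applications, and Section 4 concludes. All proofs are in Appendix A.

## 2. General Theory

We formulate the problem in Section 2.1 and construct the estimator in Section 2.2. Its properties are stated in Section 2.3 and the lower bounds in Section 2.4.

### 2.1. Problem Formulation

We want the derivative of
$$
\Psi(\theta)=\mathbb E[\varphi(g(X;\theta))],\qquad X=(X_1,\dots,X_n), \tag{1}
$$
for $\theta$ in an open interval $\Theta$, where

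- the inputs $X_i$ are independent, take values in known closed sets $I_i\subset\mathbb R^d$, and have densities $f_i$ that do not depend on $\theta$;
- $g:\mathbb R^{nd}\times\Theta\to\mathbb R^m$ is known and continuously differentiable;
- $\varphi:\mathbb R^m\to[-1,1]$ is Borel measurable and can be evaluated.

The coordinates within one input may be dependent, and $I_i=\mathbb R^d$ is allowed. Let $\mathcal X^\delta$ be the set of $x$ with $\operatorname{dist}(x_i,I_i)<\delta$ for all $i$. Write $D_tf=f(\cdot+t)-f$.

**(A.1)** *Redundancy*: There are an integer $1\le\kappa\le n$ and $\delta>0$ with the following property. For every set $S$ of $\kappa-1$ inputs, there is a field $v^S:\mathbb R^{nd}\times\Theta\to\mathbb R^{nd}$ whose components for the inputs in $S$ vanish and which satisfies
$$
\partial_\theta g+(v^S\cdot\nabla_x)g=0\quad\text{on }\mathcal X^\delta\times\Theta .
$$
The field and its first $x$-derivatives are bounded and continuous.

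**(A.2)** *Smoothness*: For some $s>0$ and $L<\infty$, with $\nu=\lfloor s\rfloor+1$,
$$
\|D_t^\nu f_i\|_1\le L|t|^s\qquad\text{for all }t\in\mathbb R^d\text{ and all }i.
$$

Densities of bounded variation, such as the uniform and the exponential, satisfy (A.2) with $s=1$. A gamma density with shape $\alpha<1$ satisfies it with $s=\alpha$, and a normal density with every $s$. For $\kappa=1$ there is a single field $v$, and $\operatorname{div}(vf)/f$ with $f=\prod_i f_i$ is the GLR weight.

**Example 1.** Let $g=\sum_iA_ix_i+\theta b+c$ be affine, with $b\ne0$ in the joint range of the $A_i$. Set
$$
\kappa=\min_{\xi:\ \xi^Tb=1}\#\{i:A_i^T\xi\ne0\}. \tag{2}
$$
If $|S|<\kappa$, then $b$ lies in the joint range of the $A_i$ with $i\notin S$, because a separating vector would contradict (2). Hence (A.1) holds with constant fields. A similar count governs the smoothness of box splines (de Boor et al. 1993).

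**Example 2.** Let the $I_i$ be compact and $g$ twice continuously differentiable. Suppose that, at the parameter value of interest, the Jacobian keeps rank $m$ on $\prod_iI_i$ when any $\kappa-1$ inputs are deleted. Then (A.1) holds for small $\delta$ and $\Theta$. One takes for $v^S$ the least-norm solution, multiplied by a cutoff function.

We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on functions. Constants $C$ and $c$ may depend on the model and on $s$ and $L$. They do not depend on $\varphi$, the densities, the sample size, or the levels introduced below.

### 2.2. Overview of the Estimator

Assume $\kappa s>1$. The construction has three ingredients.

**1. Multiscale expansion.** Let $B$ be the tensor-product cardinal B-spline of order $\max(\nu,3)$ on $\mathbb R^d$. It is a continuously differentiable probability density. Let $\zeta$ be a compactly supported piecewise polynomial with $\int\zeta(x)B(x-z)\,dx=\mathbf 1\{z=0\}$ for $z\in\mathbb Z^d$. For a finite signed measure $u$ and a level $l\ge0$, put $h_l=h2^{-l}$ and
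$$
B_{l,z}(x)=h_l^{-d}B(x/h_l-z),\qquad P_lu=\sum_z\Big(\int\zeta(x/h_l-z)\,u(dx)\Big)B_{l,z}.
$$
Fix $h$ so small that the B-splines that occur lie within $\delta/2$ of the support of $u$.

We use the following standard facts, for $p=1,2$ (see DeVore and Popov 1988). The spline spaces are nested, and
$$
\|P_lu\|\le C\|u\|,\qquad \|f-P_lf\|_p\le C\sup_{|t|\le2^{-l}}\|D_t^\nu f\|_p. \tag{3}
$$
A spline $u=\sum_zc_zB_{l,z}$ satisfies
$$
\sum_z|c_z|\le C\|u\|_1,\qquad\|\nabla u\|_p\le C2^l\|u\|_p. \tag{4}
$$
Let $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$. The joint density is then the sum of $\prod_i\Delta_{j_i}f_i$ over all $j\in\mathbb N_0^n$. Write $j_{(1)}\ge\dots\ge j_{(n)}$ for the ordered levels, $|j|=\sum_ij_i$, and $|j|'=|j|-j_{(1)}$.

We merge levels that are much finer than the rest. Let $r$ be the largest integer with $(\kappa-r)s>1$, so that $0\le r\le\kappa-1$. Let $K=1+\kappa(1+d)$ and
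$$
\mathcal I=\{j\in\mathbb N_0^n:\ j_{(1)}\le Kj_{(r+1)}+1\}.
$$
For $j\in\mathcal I$, call input $i$ a *tail* if $j_i=Kj_{(r+1)}+1$. There are at most $r$ tails. Put $\Pi_i=\mathrm{Id}-P_{j_i-1}$ for a tail and $\Pi_i=\Delta_{j_i}$ otherwise.

Capping the entries of a multi-index at $Kj_{(r+1)}+1$ does not change $j_{(r+1)}$. Grouping the multi-indices by their capped values therefore gives
$$
\prod_if_i=\sum_{j\in\mathcal I}\prod_i\Pi_if_i\quad\text{in }L^1. \tag{5}
$$
By (3) and (A.2),
$$
\|\Pi_iu\|\le C\|u\|,\qquad\|\Pi_if_i\|\le C2^{-sj_i}. \tag{6}
$$

**2. Integration by parts.** Let $S(j)$ consist of $\kappa-1$ inputs with the highest levels. It contains every tail. For measures $u=(u_1,\dots,u_n)$ on the sets $I_i$, define
$$
\tau_j(u)=\int\varphi(g(x;\theta))\,\operatorname{div}\Big(v^{S(j)}\prod_i\Pi_iu_i\Big). \tag{7}
$$
No derivative falls on an input in $S(j)$, so (7) makes sense for empirical measures. The differentiated factors are splines of level at most $j_{(\kappa)}$. By (4),
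$$
|\tau_j(u)|\le C\,2^{j_{(\kappa)}}\prod_i\|\Pi_iu_i\|. \tag{8}
$$
Thus differentiation costs only the $\kappa$th highest frequency.

For probability measures $u_i$, one model run estimates $\tau_j(u)$. Write $\Pi_iu_i=\sum_ac_a\mu_a$, where the $\mu_a$ are B-splines and, for a tail, also $u_i$ itself. Let $\gamma_i=\sum_a|c_a|$. Independently for each $i$, choose $a$ with probability $|c_a|/\gamma_i$ and proceed as follows:

- If $\mu_a$ is a B-spline, draw $x_i$ uniformly on its support and set $\rho_i=\gamma_i\operatorname{sign}(c_a)\operatorname{vol}(\operatorname{supp}\mu_a)\,\mu_a$.
- If $\mu_a=u_i$, draw $x_i$ from $u_i$ and set $\rho_i=\gamma_i$.

The run returns zero if some $\gamma_i=0$, and otherwise
$$
Y_j=\varphi(g(x;\theta))\operatorname{div}\Big(v^{S(j)}\prod_i\rho_i\Big)(x).
$$
By construction,
$$
\mathbb E[Y_j]=\tau_j(u),\qquad|Y_j|\le C\,2^{j_{(\kappa)}}\prod_i\gamma_i. \tag{9}
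$$

**3. Randomization.** A term with $\kappa$ levels equal to $l$ has size at most $C2^{l(1-\kappa s)}$. About $4^{sl}$ observations estimate it to that accuracy. The size times the square root of this cost is $2^{l(1-(\kappa-1)s)}$, which explains the second threshold.

For $\sigma<s$ close to $s$ and a small $\varepsilon>0$, put
$$
M_j=\sigma|j|-j_{(\kappa)},\qquad N_j=\lceil4^{M_j}\rceil,\qquad q_j=(1-2^{-\varepsilon})^n2^{-\varepsilon|j|}.
$$
Given run counts $R_j$, the estimator $G$ is computed in three steps.

1. Draw $j$ from $q$. If $j\notin\mathcal I$, return $0$. Otherwise continue with probability $1/N_j$, and return $0$ with the remaining probability.
2. Take $N_j$ independent observations of each input and form the empirical measures $F=(F_1,\dots,F_n)$.
3. Make $R_j$ conditionally independent runs $Y_j$ with $u=F$. Return $N_j/q_j$ times their average.

### 2.3. Technical Details for the Estimator

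**Theorem 1.** *Under (A.1) and (A.2) with $\kappa s>1$, the function $\Psi$ is differentiable on $\Theta$, and*
$$
\Psi'(\theta)=\sum_{j\in\mathcal I}\tau_j(f)=\int\varphi(g(x;\theta))W(x;\theta)\,dx,
$$
*where $W$ does not depend on $\varphi$ and $\|W(\cdot;\theta)\|_1\le C$.*

**Remark 1.** With known densities, sampling in proportion to $|W|$ gives a bounded unbiased estimator from one evaluation of $\varphi$. The positive and negative parts of $W$ give a weak derivative. The densities may be discontinuous, unbounded, or nowhere differentiable.

The next theorem is the main result. In counting work, we charge one unit for an observation, a random number, an arithmetic operation, or an evaluation of $\varphi\circ g$, $v^S$, or $\operatorname{div}v^S$.

**Theorem 2.** *Assume (A.1), (A.2), and $(\kappa-1)s>1$. There are $\sigma$ and $\varepsilon$, depending only on $n,d,\kappa,s$, for which the following hold.*

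*(a) With $R_j=16^{|j|}N_j$,*
$$
\mathbb E[G]=\Psi'(\theta),\qquad\mathbb E[G^2]\le C,
$$
*and the expected number of observations of each input is at most one.*

*(b) Suppose also that $\mathbb E|X_i|^{d+1}\le L$ for all $i$, and that*
$$
\kappa s>1+\frac1\kappa+\frac d2. \tag{10}
$$
*Then the conclusions of (a) hold with $R_j=N_j$. The expected number of model runs is at most one, and the expected total work is at most $C$.*

**Remark 2.** For $d=1$, inequality (10) follows from $(\kappa-1)s>1$ if $\kappa=2$ or $s\ge2/3$. For scalar inputs with finite variance, redundancy two therefore suffices when $s>1$, and redundancy three suffices for all densities of bounded variation. The estimator uses a lower bound on the smoothness, but not $L$.

Next we consider a fixed data set of $N$ observations of each input, with empirical measures $F$.

**Theorem 3.** *Assume (A.1), (A.2), and $\kappa s>1$. Let $\widehat T_N$ be the sum of $\tau_j(F)$ over the $j\in\mathcal I$ with $4^{sj_{(1)}}\le N$. Then*
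$$
\big(\mathbb E|\widehat T_N-\Psi'(\theta)|^2\big)^{1/2}\le
\begin{cases}CN^{-1/2},&(\kappa-1)s>1,\\ CN^{-(\kappa s-1)/(2s)},&(\kappa-1)s<1.\end{cases}
$$

**Remark 3.** Theorems 1–3 allow $g$ and the fields to depend measurably on a further independent input $Z$ with an arbitrary unknown law, provided (A.1) holds uniformly in $Z$. Such a *passive* input is observed like the others, but it is neither expanded nor differentiated. It adds one bounded factor to (8) and to Lemma 2 in Appendix A, and the proofs are otherwise unchanged. Only the inputs that absorb the perturbation need densities.

These bounds hold for each $\varphi$ separately. Under a further condition, one fitted input model serves all performances at once.

**(A.3)** *Spare rank*: The $I_i$ are compact. At the given $\theta$, the Jacobian of $g$ has rank $m$ throughout $\mathcal X^\delta$ after any one input is deleted.

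**Theorem 4.** *Assume (A.1), (A.3), and $(\kappa-1)s>1$, and let (A.2) hold with the $L^2$ norm. From $N$ observations of each input, and without using $\varphi$, one can choose densities $\hat f_i$ in the same class such that*
$$
\mathbb E\Big[\sup_{|\varphi|\le1}|\Psi'_{\hat f}(\theta)-\Psi'_f(\theta)|^2\Big]\le\frac CN,
$$
*where the subscript indicates the input densities used in (1).*

**Remark 4.** The supremum is the total variation distance between the two weak derivatives of the output law. Its rate does not depend on $d$ or $m$. We make no claim about the cost of computing $\hat f$.

### 2.4. Lower Bounds

The obstruction is an output that moves with $\theta$ and is additive in a few inputs.

**(A.4)** *Additive output of order $k$*: There are open balls $O_i\subset I_i$, a set $S$ of $k\ge1$ inputs, and $C^\infty$ functions $\eta:\mathbb R^m\to\mathbb R$ and $a_i:O_i\to\mathbb R$, $i\in S$, with the following properties. The map $g$ is $C^\infty$ on $O\times\Theta$, where $O=\prod_iO_i$. The gradients $\nabla a_i$ do not vanish. For $x\in O$,
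$$
\eta(g(x;\theta_0))=\sum_{i\in S}a_i(x_i),\qquad\beta(x):=\partial_\theta\,\eta(g(x;\theta))\big|_{\theta=\theta_0}>0.
$$

**Theorem 5.** *Assume (A.4), and let $L$ be large enough.*

*(a) If $ks<1$, there are a bounded $\varphi$ and densities satisfying (A.2) for which $\Psi$ is not differentiable at $\theta_0$.*

*(b) If $(k-1)s<1$, there is a continuous $\varphi$ with $|\varphi|\le1$ such that, over the $C^\infty$ densities compactly supported in the $O_i$ that satisfy (A.2):*

- *no unbiased estimator of $\Psi'(\theta_0)$ based on sequentially requested observations has uniformly bounded second moment and expected sample size;*
- *every estimator based on $N$ observations of each input has worst-case root mean squared error at least $cN^{-(ks-1)/(2s)}(\log N)^{-2}$ for large $N$.*

**Remark 5.** In Example 1, if the $I_i$ have interior points, (A.4) holds with $k=\kappa$. Take $\eta(y)=\xi^Ty$ plus a constant, where $\xi$ attains (2). The thresholds of Theorems 1 and 2(a) are therefore sharp for every such model, and the second rate in Theorem 3 is minimax up to a logarithmic factor.

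**Remark 6.** Suppose $g$ is $C^\infty$ and has a square invertible Jacobian at an interior point where $\partial_\theta g\ne0$. Then (A.4) holds with $k=1$, with $\eta$ a suitable coordinate of the local inverse of $g$. In this basic setting of GLR, no finite degree of smoothness can replace knowledge of the densities.

## 3. Applications

We compute the redundancy in three models. Theorem 5 concerns a worst-case performance, so a particular indicator may require less than is stated here.

### 3.1. Probability Constraints (Andrieu et al. 2011)

Capital borrowed at rate $r_0$ is invested in a bond with rate $r_1$ and in $n$ risky assets with independent returns $X_i$. The respective fractions are $\theta$ and $\alpha_1,\dots,\alpha_n>0$. The repayment probability has the form (1), with $\varphi(y)=\mathbf 1\{y\ge0\}$ and
$$
g(x;\theta)=(1+r_1)\theta+\sum_i\alpha_i(1+x_i)-(1+r_0).
$$
Here $\kappa=n$. For one risky asset, Andrieu et al. use a biased mollifier, and Peng et al. (2018) remove the bias by using the density.

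Theorem 2(b) gives an unbiased estimator with finite variance and finite expected work from observed returns alone. It suffices that two returns have finite variances and densities with $s>1$, or that three have finite variances and densities of bounded variation. The remaining returns are passive and may have any law.

### 3.2. Stochastic Activity Networks

Let the $X_e$ be independent durations on the arcs of a directed acyclic network, and let $\theta$ be a due date. Take one output $g_P=\sum_{e\in P}x_e-\theta$ for each directed path $P$ from source to sink. There may be far more outputs than inputs. The probability of finishing on time has the form (1), as does any bounded penalty on the lateness of the paths.

Condition (A.1) holds with $\kappa$ equal to the distance from source to sink when arc directions are ignored. To see this, let $S$ have fewer than $\kappa$ arcs. Set $\pi=0$ on the nodes joined to the source through $S$, and $\pi=1$ on the others, which include the sink. Let $v_e^S$ be the increase of $\pi$ along arc $e$. Then $v^S$ vanishes on $S$ and sums to one along every path.

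Theorem 2(b) thus applies whenever this distance is at least three and the durations have finite variances and densities of bounded variation.

### 3.3. Path-Dependent Options

Let $X_1,X_2,\dots$ be independent daily log-return vectors of $d$ assets, with unknown joint densities. Consider a bounded measurable payoff that depends on the prices at finitely many dates, the first of which is day $k$. Let $\theta$ be the initial log-price of one asset. Any one of the first $k$ returns can offset a change in $\theta$, and the later returns are passive. Hence (A.1) holds with $\kappa=k$.

The sensitivity has an unbiased, finite-variance estimator with finite expected sample size when $(k-1)s>1$, whatever the number of assets. With $d+1$ moments, the expected work is finite if also $ks>1+1/k+d/2$. For $k=1$, Theorem 5 rules out such an estimator for some bounded payoff.

## 4. Conclusions

Choosing the GLR field separately for each combination of scales lets several independent inputs share one derivative. For bounded measurable performances, redundancy $\kappa$ lowers the smoothness needed for differentiability to $s>1/\kappa$. When $s>1/(\kappa-1)$, unbiased estimation no longer requires the densities. Both thresholds are sharp for affine models with a worst-case performance.

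We have not settled the cases of equality, the necessity of (10) for finite work, or the exact thresholds for general nonlinear models. Our variance bounds grow at least exponentially with the number of expanded inputs, and we report no numerical experiments. Reducing these constants is the main practical question that remains.

## Appendix A. Proofs

### A.1. Two Lemmas

**Lemma 1.** *Assume (A.1) and let $|S|=\kappa-1$. Let $u_i$ be a finite signed measure for $i\in S$ and a function in $W^{1,1}(\mathbb R^d)$ for $i\notin S$, each supported within $\delta/2$ of $I_i$. Then $\int\varphi(g(x;\theta))\prod_iu_i(dx_i)$ is differentiable in $\theta$, with derivative $\int\varphi(g)\operatorname{div}(v^S\prod_iu_i)$.*

*Proof.* Fix $\theta_0$ and $x_S$, and let $U=\prod_{i\notin S}u_i$. Let $\Phi_\theta$ be the flow of $v^S$ in the remaining variables, started at time $\theta_0$. The field is bounded, so trajectories that meet the support stay in $\mathcal X^\delta$ for $\theta$ near $\theta_0$. By (A.1), $g$ is constant along them. A change of variables gives
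$$
\int\varphi(g(x;\theta))\,U\,dx_{-S}=\int\varphi(g(x;\theta_0))\,(U\circ\Phi_\theta)\det D\Phi_\theta\,dx_{-S}.
$$
If $U$ is $C^1$ with compact support, Liouville's formula shows that the $\theta$-derivative of $(U\circ\Phi_\theta)\det D\Phi_\theta$ is $(\operatorname{div}(v^SU)\circ\Phi_\theta)\det D\Phi_\theta$. The difference quotients at $\theta_0$ therefore have $L^1$ norm at most $C\|U\|_{W^{1,1}}$, and they converge in $L^1$ to $\operatorname{div}(v^SU)$. Both statements extend to $W^{1,1}$ by density. The bound is uniform in $x_S$, so dominated convergence lets us integrate over $x_S$. ∎

Put $\omega_j=2^{j_{(\kappa)}-s|j|'}$. By (6) and (8),
$$
|\tau_j(f)|\le C2^{j_{(\kappa)}-s|j|}=C2^{-sj_{(1)}}\omega_j. \tag{11}
$$

**Lemma 2.** *Assume (A.1), (A.2), and $\kappa s>1$. Let $F$ be formed from $N\ge c4^{sj_{(1)}}$ observations of each input. Then $\mathbb E\tau_j(F)=\tau_j(f)$ and $\operatorname{Var}\tau_j(F)\le C\omega_j^2/N$.*

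*Proof.* By Fubini's theorem, $\tau_j(u)$ is the integral of the bounded kernel $\tau_j(\delta_{x_1},\dots,\delta_{x_n})$ against $\prod_iu_i$. Independence gives the mean.

Expand $F_i=f_i+(F_i-f_i)$, as in Hoeffding (1948). The term that contains $F_i-f_i$ exactly for $i\in E$ is an average of $N^{|E|}$ orthogonal random variables. By (6) and (8), its second moment is at most
$$
CN^{-|E|}\,4^{j_{(\kappa)}}\prod_{i\notin E}4^{-sj_i}.
$$
For nonempty $E$, use $N^{-1}\le C4^{-sj_i}$ for all but one $i\in E$. The omitted level is at most $j_{(1)}$, so the result is at most $C\omega_j^2/N$. Sum over $E$. ∎

### A.2. Proof of Theorem 1

Insert (5) into (1). By Lemma 1, the term indexed by $j$ has derivative $\tau_j(f)$. Since $j_{(\kappa)}\le|j|/\kappa$, bounds (4) and (6) give
$$
\Big\|\operatorname{div}\Big(v^{S(j)}\prod_i\Pi_if_i\Big)\Big\|_1\le C2^{-(s-1/\kappa)|j|}
$$
uniformly in $\theta$. This is summable, so the series may be differentiated term by term. Let $W$ be the sum of these divergences. ∎

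### A.3. Proof of Theorem 2

Here $r\ge1$, so every $j\in\mathcal I$ satisfies
$$
j_{(\kappa)}\le\frac{|j|'}{\kappa-1},\qquad j_{(1)}\le K|j|'+1. \tag{12}
$$
Choose $\sigma<s$ so close to $s$ that
$$
(\kappa-r)\sigma>1,\qquad K(s-\sigma)\le\sigma-\frac1{\kappa-1}.
$$
If (10) holds, require it to hold for $\sigma$ as well. Then $M_j\ge0$, and (12) gives
$$
M_j-sj_{(1)}=\sigma|j|'-j_{(\kappa)}-(s-\sigma)j_{(1)}\ge-(s-\sigma).
$$
Hence Lemma 2 applies with $N=N_j$. Together with (11), it yields
$$
N_j\,\mathbb E[\tau_j(F)^2]\le C4^{M_j+j_{(\kappa)}-s|j|}=C4^{-(s-\sigma)|j|}. \tag{13}
$$

We claim that, for small $\varepsilon>0$,
$$
\frac{N_j}{R_j}\,\mathbb E[Y_j^2]\le C4^{-\varepsilon|j|}. \tag{14}
$$
Granting this and taking $\varepsilon\le s-\sigma$, we obtain
$$
\mathbb E[G^2]\le\sum_{j\in\mathcal I}\frac{N_j}{q_j}\Big(\mathbb E[\tau_j(F)^2]+\frac{\mathbb E[Y_j^2]}{R_j}\Big)\le C\sum_j2^{-\varepsilon|j|}\le C.
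$$
Then $\mathbb E[G]=\sum_j\tau_j(f)=\Psi'(\theta)$ by (9), Lemma 2, and Theorem 1. The expected number of observations of each input is $\sum_{j\in\mathcal I}(q_j/N_j)N_j\le1$.

*Part (a).* Since $\gamma_i\le C$, we have $|Y_j|\le C2^{|j|}$. Thus (14) holds for $\varepsilon\le1$.

*Part (b).* We first bound $\gamma_i$ for an input that is not a tail. The coefficient of $B_{l,z}$ in $\Delta_lu$ is the $u$-integral of a function that is bounded by $C$ and supported within $C2^{-l}$ of $h_lz$. Let $\pi_z$ be the probability that $X_i$ falls in this support. By the Cauchy–Schwarz inequality and the moment bound,
$$
\sum_z\sqrt{\pi_z}\le\Big(\sum_z\pi_z(1+|h_lz|)^{d+1}\Big)^{1/2}\Big(\sum_z(1+|h_lz|)^{-d-1}\Big)^{1/2}\le C2^{dl/2}.
$$
Minkowski's inequality, (4), and (6) now give
$$
(\mathbb E\gamma_i^2)^{1/2}\le C\big(2^{-\sigma j_i}+2^{dj_i/2-M_j}\big). \tag{15}
$$
The $\gamma_i$ are independent, and all of them are at most $C$.

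Relabel the inputs so that $j_1\ge\dots\ge j_n$, and write $J=j_\kappa$ and $M=M_j$. Let $Q$ be the number of $i$ with $(\sigma+d/2)j_i>M$. The second term of (15) dominates for $i\le Q$, and the first for $i>Q$.

If there is a tail, then $Q\le r$. Indeed, $\sigma>1/\kappa$ gives $\sigma(K-1)\ge1+d$, and so
$$
M\ge(\sigma K-1)j_{r+1}\ge(\sigma+d/2)j_{r+1}.
$$

*Case $Q\le r$.* Use $\gamma_i\le C$ for $i\le r$ and (15) for $i>r$. By (9), $(\mathbb EY_j^2)^{1/2}\le C2^{H}$, where
$$
H=J-\sigma\sum_{i>r}j_i\le-\Big(\sigma-\frac1{\kappa-r}\Big)\sum_{i>r}j_i.
$$
Since $j_1\le Kj_{r+1}+1$, we get $H\le C-c|j|$.

*Case $Q>r$.* There are no tails. Let $t=\min(Q,\kappa)$ and $y=\sum_{i\le t}(j_i-J)$. Then $t\ge r+1$ and $M\ge\sigma(\kappa J+y)-J$. Use (15) for $i\le\kappa$ and $\gamma_i\le C$ for $i>\kappa$. This gives $(\mathbb EY_j^2)^{1/2}\le C2^{H}$, where
$$
\begin{aligned}
H&=J+\tfrac d2(tJ+y)-tM-\sigma(\kappa-t)J\\
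&\le J\Big[1-\sigma(\kappa-t)+t\big(1+\tfrac d2-\kappa\sigma\big)\Big]+y\big(\tfrac d2-t\sigma\big).
\end{aligned}
$$
The bracket is affine in $t$. It is negative at $t=0$ because $\kappa\sigma>1$, and at $t=\kappa$ by (10). The maximality of $r$ gives $(\kappa-r-1)\sigma\le1$, so
$$
t\sigma\ge(r+1)\sigma\ge\kappa\sigma-1>d/2.
$$
Both coefficients are therefore negative, and $H\le-c(J+y)\le-cj_1\le-c|j|/n$.

In both cases $c$ depends only on $n,d,\kappa,s$. This proves (14) with $R_j=N_j$. The expected number of runs is $\sum_{j\in\mathcal I}q_j\le1$.

Each observation affects a bounded number of spline coefficients. Sorting these and sampling from them takes $O(N_j\log 2N_j)$ operations. The expected work is thus at most $C\sum_jq_j(1+|j|)\le C$. ∎

### A.4. Proof of Theorem 3

Apply Lemma 2 to the included terms and (11) to the omitted ones. The root mean squared error is at most
$$
C\sum_{j\in\mathcal I}\min\big(N^{-1/2},2^{-sj_{(1)}}\big)\,\omega_j. \tag{16}
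$$
If $(\kappa-1)s>1$, then (12) gives $\omega_j\le C2^{-c|j|}$, which proves the first bound.

Now let $(\kappa-1)s<1$. We claim that
$$
\sum_{j:\ j_{(1)}=t}\omega_j\le C2^{t(1-(\kappa-1)s)}.
$$
This is immediate for $\kappa=1$. For $\kappa\ge2$, fix $j_{(\kappa)}=J\le t$. Summing the geometric series in the other levels gives at most $C2^{J(1-(\kappa-1)s)}$, and summing over $J$ proves the claim.

Split (16) at $2^t=N^{1/(2s)}$. Since $\kappa s>1$, both parts are geometric sums bounded by $CN^{-(\kappa s-1)/(2s)}$. ∎

### A.5. Proof of Theorem 4

On compact supports, the $L^2$ form of (A.2) implies the $L^1$ form, so Theorem 1 applies. Fix $i$. In this proof, $j\in\mathbb N_0^{n-1}$ indexes the levels of the other inputs. Let $V_j$ be the span of the products of B-splines of these levels that lie within $\delta/2$ of the input sets. Give it the $L^2$ norm. Its dimension is at most $C2^{d|j|}$.

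Let $S$ consist of $i$ and the $\kappa-2$ other inputs with the highest levels. For $x_i\in I_i$ and $U\in V_j$, let $\mathcal A_j(x_i)U$ be the density of the image of
$$
2^{-j_{(\kappa-1)}}\operatorname{div}(v^SU)\,dx_{-i}
$$
under $x_{-i}\mapsto g(x;\theta)$.

By (A.3), near any point, $g$ can replace $m$ of the coordinates $x_{-i}$ in a $C^1$ change of variables. A finite cover shows that the image of Lebesgue measure on the relevant compact set has a density bounded uniformly in $x_i$. By the Cauchy–Schwarz inequality, taking images is then bounded from $L^2$ to $L^2$. With (4), this shows that $\mathcal A_j(x_i):V_j\to L^2(\mathbb R^m)$ has operator norm at most $C$.

For a signed measure $\mu$ on $I_i$, define the seminorm
$$
[\mu]_i=\sum_j2^{-(s-1/(\kappa-1))|j|}\Big\|\int\mathcal A_j\,d\mu\Big\|_{\rm op}.
$$
Suppose the $i$th density is changed by $\mu$, while the others are any members of the class. Expand the others over levels, and apply Lemma 1 term by term as in Theorem 1. The product at level $j$ has $L^2$ norm at most $C2^{-s|j|}$ by (3). Also $j_{(\kappa-1)}\le|j|/(\kappa-1)$, and the outputs lie in a bounded set. Hence $\Psi'(\theta)$ changes by at most $C[\mu]_i$, uniformly in $\varphi$.

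We next bound $[F_i-f_i]_i$. For $p\ge2$, operators $A_a$ between Hilbert spaces, and independent random signs $\epsilon_a$, the Schatten norm satisfies (Tomczak-Jaegermann 1974)
$$
\mathbb E\Big\|\sum_a\epsilon_aA_a\Big\|_{S_p}^2\le Cp\sum_a\|A_a\|_{S_p}^2 .
$$
For operators on $V_j$ and $p=2+\log\dim V_j$, this norm is within a factor $e$ of the operator norm. Symmetrization therefore gives
$$
\mathbb E\Big\|\int\mathcal A_j\,d(F_i-f_i)\Big\|_{\rm op}^2\le\frac{C(1+|j|)}N .
$$
By Minkowski's inequality, $\mathbb E\,[F_i-f_i]_i^2\le C/N$.

We now use minimum-distance fitting (Yatracos 1985). From a countable $L^1$-dense subset of the class, choose $\hat f_i$ to minimize $[F_i-\hat f_i]_i$ to within $N^{-1/2}$. Since $[\mu]_i\le C\|\mu\|$,
$$
[\hat f_i-f_i]_i\le2[F_i-f_i]_i+N^{-1/2}.
$$
Replacing the $f_i$ by the $\hat f_i$ one at a time completes the proof. ∎

### A.6. Proof of Theorem 5

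Shrinking the balls, we may extend each $a_i$ to a smooth compactly supported function on $\mathbb R^d$. Fix smooth densities $f_i^0$ compactly supported in $O_i$. For $i\in S$, let $\mathcal Z_i$ be the Banach space of continuous $w$ with $\int wf_i^0=0$ and finite norm
$$
\|w\|_\infty+\sup_t|t|^{-s}\|D_t^\nu w\|_\infty .
$$
For $\lambda\ge2$, put
$$
w_i^\lambda=\lambda^{-s}\big(\cos(\lambda a_i)-m_i\big),\qquad m_i=\int f_i^0\cos(\lambda a_i).
$$
These functions are bounded in $\mathcal Z_i$, because $\|D_t^\nu w_i^\lambda\|_\infty\le C\lambda^{-s}\min(1,\lambda|t|)^\nu$. Multiplication by $f_i^0$ is bounded for this norm. For large $L$, therefore, $f_i^0(1+w)$ is a density satisfying (A.2) whenever $w$ is small in $\mathcal Z_i$, or $w=w_i^\lambda$ with $\lambda$ large.

Let $\varphi_\mu=\sin(\mu\eta)$. For nonempty $E\subset S$, the derivative at $\theta_0$ of $\int\varphi_\mu(g)\prod_{i\in E}w_i^\lambda\prod_if_i^0\,dx$ is
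$$
T_E(\mu,\lambda)=\mu\operatorname{Re}\int\beta\prod_{i\in S}e^{\mathrm i\mu a_i}\prod_{i\in E}w_i^\lambda\prod_{i=1}^nf_i^0\,dx.
$$
Since $\nabla a_i\ne0$ on $O_i$, repeated integration by parts in $x_i$ shows that a factor $e^{\mathrm ita_i}$ makes such an integral $O(|t|^{-\infty})$, meaning smaller than every power of $1/|t|$. In particular, $m_i=O(\lambda^{-\infty})$.

Let $\lambda$ and $\mu$ be powers of two, and expand the cosines into exponentials. There are three cases.

- If $\mu\ne\lambda$, then $|\mu\pm\lambda|\ge\max(\mu,\lambda)/2$. Integrating in one variable from $E$ gives $T_E=O(\max(\mu,\lambda)^{-\infty})$.
- If $\mu=\lambda$ and $E\ne S$, integrating in a variable from $S\setminus E$ gives $T_E=O(\lambda^{-\infty})$.
- If $\mu=\lambda$ and $E=S$, exactly one term does not oscillate, and
$$
T_S(\lambda,\lambda)=c_*\lambda^{1-ks}+O(\lambda^{-\infty}),\qquad c_*=2^{-k}\int\beta\prod_if_i^0>0. \tag{17}
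$$

*Part (a).* Suppose $\Psi'(\theta_0)$ exists for every bounded $\varphi$ and all densities satisfying (A.2). Consider the difference quotients at $\theta_0$, along a sequence of steps tending to zero, of
$$
\int\varphi(g(x;\theta))\prod_{i\in S}w_i\prod_{i=1}^nf_i^0\,dx.
$$
They are bounded multilinear forms in $\varphi$ and the $w_i\in\mathcal Z_i$. Writing $w_i=(1+w_i)-1$ shows that they converge for small $w_i$, and hence for all $w_i$ by scaling. By the uniform boundedness principle, the limit is a bounded multilinear form. This contradicts (17) when $ks<1$.

*Part (b).* Take $\varphi=\frac12\sum_{l\ge1}l^{-2}\varphi_{2^l}$, and consider smooth densities compactly supported in the $O_i$. For $\theta$ near $\theta_0$, the function $\eta\circ g$ has no critical point in $x$ on their support. The differentiated series for $\Psi$ therefore converges uniformly, and $\Psi'(\theta_0)$ exists.

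For $\lambda=2^l$, let $f_i^\lambda=f_i^0(1+w_i^\lambda)$ for $i\in S$, and $f_i^\lambda=f_i^0$ otherwise. Summing the three cases over $E$ and $\mu$ gives, for large $l$,
$$
\Psi'_{f^\lambda}(\theta_0)-\Psi'_{f^0}(\theta_0)\ge c\,l^{-2}\lambda^{1-ks}. \tag{18}
$$
The Kullback–Leibler divergence between the two laws of any one observation is at most $C\lambda^{-2s}$.

Let $G$ be an unbiased estimator with uniformly bounded second moment and expected sample size. By Wald's identity, the divergence between the two laws of the whole stopped experiment is at most $C\lambda^{-2s}$. This also bounds $\int(\sqrt{p}-\sqrt{p_0})^2$, where $p$ and $p_0$ are their densities. By the Cauchy–Schwarz inequality,
$$
|\mathbb E_{f^\lambda}G-\mathbb E_{f^0}G|\le\big(2\mathbb E_{f^\lambda}G^2+2\mathbb E_{f^0}G^2\big)^{1/2}\Big(\int(\sqrt p-\sqrt{p_0})^2\Big)^{1/2}\le C\lambda^{-s}.
$$
This contradicts (18) as $l\to\infty$, because $1-ks>-s$.

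For a fixed sample size $N$, take the least $l$ for which the total divergence bound $CN\lambda^{-2s}$ is at most one. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) shows that, under one of the two laws, the root mean squared error is at least a constant times (18). Since $\lambda$ is of order $N^{1/(2s)}$, this is the stated bound. ∎
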